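# A Converse to the Policy-Improvement Theorem: Which Advantage-Based Rules Make Policy Iteration Converge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Policy iteration alternates between evaluating a policy and deriving a new one from the resulting action values. Many rules besides the greedy one are used for the second step. We consider every rule that acts state by state, depends only on differences between action values, and returns an action distribution together with an optional bonus reward. No continuity or measurability is assumed. We prove that policy iteration with such a rule converges on all finite discounted models, from all starting points, if and only if the rule is regularized maximization or regularized minimization. Every other rule has a cycle of period three on some model with rewards in $[0,1]$. The same characterization holds for every constant step size in $(0,1]$ and, with period two, for modified policy iteration with two or more evaluation sweeps. With exact evaluation, no stable linear averaging or momentum scheme with fixed coefficients removes all the cycles. Applications are given to generalized Markov decision processes, Boltzmann policies, rank-based rules and Markov games. In particular, a policy map determines the only bonus with which it can converge on all models, up to a constant. The proof shows that an iteration without cycles must satisfy a linear improvement inequality, and that only optimizing rules satisfy one.

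## 1 INTRODUCTION

In a finite Markov decision process (MDP) with rewards $R$, transitions $P$ and discount factor $0\le\gamma<1$, a value function $V$ determines the action values

$$Q^V(x,a)=R(x,a)+\gamma\sum_y P(x,a,y)V(y).$$

The Bellman equations require $V(x)=\max_a Q^V(x,a)$. Szepesvári and Littman [19] replaced the maximum by a general summary operator,

$$V(x)=\bigotimes Q^V(x,\cdot),$$

and showed that value iteration and Q-learning converge whenever $\bigotimes$ is a non-expansion. It makes no difference to these algorithms whether $\bigotimes$ is a maximum, a median or the value of a matrix game.

Policy iteration did not fit this pattern. In Section 2.3 of their report, the authors suggested that its convergence depends on value being maximized or minimized, and they restricted their analysis accordingly. They also listed modified policy iteration as future work. The standard proofs for both algorithms rest on policy improvement: the new policy is at least as good as the old one when both are judged by the current action values.

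We show that, for the rules defined below, this property is necessary. If a rule converges on every model, then there is a fixed objective that it maximizes, or one that it minimizes. We do not assume that the rule was designed to optimize anything, that its summary operator is a non-expansion, or that its limit is unique.

Throughout, evaluating a policy means solving, or iterating, a *linear* system. The algorithm of [19], like that of Hoffman and Karp [9], allows evaluation to be a nonlinear problem in its own right. As [19] observes, that freedom permits the whole original problem to be treated as one evaluation step, so the question of necessity arises only when evaluation is restricted.

The rest of this section defines improvement rules. Section 2 states the main theorems and reviews the known direction. Section 3 proves the converse, and Section 4 applies it. Two technical arguments appear in the appendices.

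### 1.1 IMPROVEMENT RULES

Let $A$ be a finite action set. An *improvement rule* $L$ assigns to each $q\in\mathbb R^A$ a probability distribution $\pi_q$ on $A$ and a real *bonus* $b_q$. We combine them in the affine function

$$L_q(u)=\pi_q\cdot u+b_q,\qquad u\in\mathbb R^A .$$

Our only requirement is that the rule be *advantage-based*:

$$L_{q+c\mathbf 1}=L_q\quad\text{for all } c\in\mathbb R. \tag{1}$$

The summary operator of the rule is $\bigotimes q=L_q(q)$. When $b\equiv0$, $\pi_q$ is a myopic policy for $\bigotimes$ in the sense of [19].

Different states may use different rules, as in alternating games. We therefore fix a nonempty family $\mathcal L$ of rules, whose action sets may differ. A *model over* $\mathcal L$ consists of a finite state set $X$, a rule $L^x\in\mathcal L$ for each state, and $R$, $P$ and $\gamma$ as above. Define

$$[T_VU](x)=L^x_{Q^V(x,\cdot)}\big(Q^U(x,\cdot)\big),\qquad TV=T_VV .$$

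Thus $T_V$ is the evaluation operator of the policy and bonuses derived from $V$. It is affine, monotone and a $\gamma$-contraction in the max norm $\|\cdot\|$. We write $\Phi(V)$ for its fixed point.

### 1.2 MAXIMIZING AND MINIMIZING RULES

A rule is *maximizing* if

$$L_q(q)\ge L_{q'}(q)\quad\text{for all } q,q', \tag{2}$$

and *minimizing* if the reverse inequality always holds. A family is *optimizing* if all its rules are maximizing or all are minimizing.

Inequality (2) is the policy-improvement property. It is also equivalent to regularized maximization. If it holds, put $\Omega(\pi)=\sup_u(\pi\cdot u-\bigotimes u)$. Since $L_q\le\bigotimes$ with equality at $q$,

$$b_q=-\Omega(\pi_q),\qquad \pi_q\in\operatorname*{argmax}_\pi\big(\pi\cdot q-\Omega(\pi)\big).$$

Conversely, any rule of this form satisfies (2). Allowing $\Omega$ to be infinite includes maximization over a restricted set of distributions. Table 1 gives examples, most of which are discussed in Section 4.

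| rule | $\pi_q$ | $b_q$ | optimizing? |
|---|---|---|---|
| greedy [10] | a best action | $0$ | yes |
| exploration-sensitive [11, 19] | a best member of a fixed set $P_0$ | $0$ | yes |
| soft [7, 8] | $\propto e^{q(a)/\tau}$ | $\tau\cdot$ entropy of $\pi_q$ | yes |
| Boltzmann [12] | $\propto e^{q(a)/\tau}$ | $0$ | no |
| rank-based [19] | weight $\rho(i)$ on the $i$th best action | $0$ | iff $\rho$ is monotone |
| minimax [15] | product of optimal strategies | $0$ | no |

Table 1: Some improvement rules, with at least two actions per player. Ties are broken consistently with (1).

## 2 POLICY-ITERATION ALGORITHMS

### 2.1 THE MAIN THEOREMS

*Policy iteration with step size* $\alpha\in(0,1]$ is

$$V_{k+1}=(1-\alpha)V_k+\alpha\,\Phi(V_k), \tag{3}$$

and $\alpha=1$ gives the usual algorithm. *Modified policy iteration with $m$ sweeps* [17] is

$$V_{k+1}=(T_{V_k})^mV_k . \tag{4}$$

A *cycle* is a periodic, non-constant sequence of iterates.

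**Theorem 1** *Let $\mathcal L$ be a family of rules satisfying (1). Fix either algorithm (3) with some $\alpha\in(0,1]$, or algorithm (4) with some $m\ge2$. The following are equivalent.*

1. *The iterates converge on every model over $\mathcal L$, from every $V_0$.*
2. *No model over $\mathcal L$ with rewards in $[0,1]$ has a cycle of period three, in the case of (3), or of period two, in the case of (4).*
3. *$\mathcal L$ is optimizing.*

*When these hold, the iterates converge geometrically to the unique fixed point of $T$.*

The condition $m\ge2$ is needed: $m=1$ is value iteration, which converges for every non-expansion. The period three cannot be lowered to two, as we show in Section 3.4.

One might try to repair a non-optimizing rule by averaging, extrapolation or momentum. A *stable linear scheme* is a recurrence

$$V_{k+1}=\sum_{i=0}^r\big(\mu_iV_{k-i}+\nu_i\Phi(V_{k-i})\big) \tag{5}$$

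with fixed real coefficients such that $\sum_i(\mu_i+\nu_i)=1$ and all roots of $\zeta^{r+1}-\sum_i\mu_i\zeta^{r-i}$ lie in the open unit disc. These two conditions ensure that the scheme finds the right answer when $\Phi$ is constant. Algorithm (3) is an example.

**Theorem 2** *If a family $\mathcal L$ of rules satisfying (1) is not optimizing, then every stable linear scheme has a cycle on some model over $\mathcal L$ with rewards in $[0,1]$.*

In both theorems the offending model, including its size and discount factor, depends on the family and on the algorithm.

### 2.2 CONVERGENCE OF OPTIMIZING RULES

The sufficiency of optimization is essentially known [4, 7, 16]. We include the usual Bellman-residual argument for completeness.

**Lemma 1** *If $\mathcal L$ is optimizing, then (3) and (4) converge geometrically to the unique fixed point $V^*$ of $T$.*

Proof: Reversing the signs of rewards, bonuses and values exchanges the two cases, so assume that all rules are maximizing. Then $T_VU\le TU$ for all $U$ and $V$, with equality at $V=U$. As a pointwise maximum of monotone $\gamma$-contractions, $T$ is one too.

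Let $B_k=TV_k-V_k$, and let $P_k$ be the transition matrix of the policy derived from $V_k$. We have $B_{k+1}\ge T_{V_k}V_{k+1}-V_{k+1}$. The right side equals $(1-\alpha)B_k$ under (3) and $(\gamma P_k)^mB_k$ under (4). In both cases $B_k\ge-\epsilon_k$ for numbers $\epsilon_k\ge0$ that tend to zero geometrically.

Put $\epsilon_k'=\gamma\epsilon_k/(1-\gamma)$. The identity $(T_{V_k})^mV_k=V_k+\sum_{j<m}(\gamma P_k)^jB_k$ and its limit as $m\to\infty$ give the lower bounds in

$$TV_k-\epsilon_k'\le (T_{V_k})^mV_k\le T^mV_k,\qquad TV_k-\epsilon_k'\le\Phi(V_k)\le V^*.$$

The upper bounds follow from $T_{V_k}\le T$ and monotonicity. Both middle terms are thus within $\gamma\|V_k-V^*\|+\epsilon_k'$ of $V^*$. Hence $\|V_{k+1}-V^*\|\le\beta\|V_k-V^*\|+\epsilon_k'$, where $\beta=1-\alpha+\alpha\gamma$ under (3) and $\beta=\gamma$ under (4). Q.E.D.

## 3 THE NECESSITY OF OPTIMIZATION

An arbitrary rule gives us no formula from which to build a counterexample. Instead, we regard one state as a device that converts periodic sequences of action values into a periodic sequence of state values. We then ask when copies of this device can be connected so as to supply their own inputs.

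### 3.1 CYCLES OR CERTIFICATES

A *signal* is a vector in $\mathbb R^n$ whose coordinates are indexed by time modulo $n$. Let $E$ be a space of signals that properly contains the constant signals, and let $E_0=\{f\in E:\sum_kf_k=0\}$.

A *test* $(q,v)$ consists of a finite nonempty list of input signals $q(a)\in E$ and an output signal $v\in E$. A set $\mathcal T$ of tests is *shift-closed* if adding any one signal $c\in E$ to all the inputs and to the output of a test in $\mathcal T$ gives another test in $\mathcal T$. A *certificate* for $\mathcal T$ is a nonzero $f\in E_0$ such that

$$f\cdot v\le\max_a f\cdot q(a)\quad\text{for all }(q,v)\in\mathcal T. \tag{6}$$

For Howard's algorithm, the functional $f\cdot v=v_0-v_1$ is a certificate. It says that a state's value cannot fall by more than the largest fall among its action values. The next lemma shows that some inequality of this kind is always needed.

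**Lemma 2** *Suppose a shift-closed set $\mathcal T$ has no certificate. Then there are a finite set $X$, tests $(q_x,v_x)\in\mathcal T$ for $x\in X$ with non-constant outputs, real rewards $R$, transition probabilities $P$ and $\gamma\in(0,1)$ such that*

$$q_x(a)=R(x,a)\mathbf 1+\gamma\sum_yP(x,a,y)\,v_y\quad\text{for all }x,a. \tag{7}$$

Proof: Write $|\cdot|$ for the Euclidean norm and $\bar c$ for the orthogonal projection of $c$ onto $E_0$. For each unit vector $f\in E_0$, some test violates (6). Subtracting its output gives a test with output $0$ and $f\cdot\bar q(a)<0$ for every $a$. The same test works for all nearby $f$.

By compactness of the unit sphere, there are $\eta,C>0$ such that each unit vector $f$ has a test $(q_f,0)$ with

$$f\cdot\bar q_f(a)\le-\eta,\qquad|\bar q_f(a)|\le C\quad\text{for all }a.$$

Choose $r_2>1$ with $2r_2\eta\ge C^2+1$. For $z=r_2f$, the pair $(q_f+z,z)$ belongs to $\mathcal T$, and

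$$|\bar q_f(a)+z|^2\le r_2^2-2r_2\eta+C^2\le r_2^2-1=:r_0^2 .$$

So every point on the sphere of radius $r_2$ is the output of a test whose projected inputs lie in the smaller ball of radius $r_0$.

Pick $r_1\in(r_0,r_2)$. Let $X$ be a finite subset of that sphere whose convex hull contains the ball of radius $r_1$ in $E_0$, and attach to each point its test. With $\gamma=r_0/r_1$, each projected input is $\gamma$ times a convex combination of the outputs. Take the coefficients as $P(x,a,\cdot)$ and the constant part of the input as $R(x,a)$. Q.E.D.

### 3.2 EXACT EVALUATION

Call a real circulant $n\times n$ matrix $M$ *rotating* if $n\ge3$, $M\mathbf 1=\mathbf 1$, and $M$ has no real eigenvalue on the signals of sum zero. Such a matrix is invertible. The following statement about functions of one variable is proved in Appendix A.

**Lemma 3** *Let $M$ be rotating, let $d(y)=My-y$, and let $f\ne0$ have sum zero. There is a sign $\sigma\in\{1,-1\}$, depending only on $M$ and $f$, with the following property. Suppose that $\varphi:\mathbb R\to\mathbb R$ is any function, $p:\mathbb R\to\mathbb R$ is any bounded function, and for some constant $C$,*

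$$\sum_kf_k\big(\varphi(y_k)+p(y_k)\,d_k(y)\big)\le C\,|f\cdot My|\quad\text{for all }y\in\mathbb R^n. \tag{8}$$

*Then $\sigma\varphi$ is convex, and $\sigma p(t)$ is a subgradient of $\sigma\varphi$ at every $t$.*

Given a rotating $M$, let $\mathcal T_M$ be the following set of tests in $E=\mathbb R^n$. Choose $L\in\mathcal L$ and arbitrary signals $u(a)$, and set

$$q(a)=Mu(a),\qquad v_k=L_{u_k}(q_k). \tag{9}$$

Here $u_k$ and $q_k$ are the vectors in $\mathbb R^A$ formed by the signals at time $k$. Adding $c$ to every $q(a)$ adds $M^{-1}c$ to every $u(a)$. By (1), this leaves each $L_{u_k}$ unchanged, so $\mathcal T_M$ is shift-closed.

**Lemma 4** *If $\mathcal T_M$ has a certificate, then $\mathcal L$ is optimizing.*

Proof: Let $f$ be a certificate. Fix $L\in\mathcal L$ and $g,h\in\mathbb R^A$, and put

$$\varphi(t)=\bigotimes(g+th),\qquad p(t)=\pi_{g+th}\cdot h .$$

Then $|p|\le\|h\|$ and $L_{g+th}(g+sh)=\varphi(t)+p(t)(s-t)$. The test with $u_k=g+y_kh$ has $q_k=g+(My)_kh$. Inequality (6) for this test implies (8) with $C=\|h\|$.

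By Lemma 3, $\sigma(\varphi(0)+p(0))\le\sigma\varphi(1)$. This says that $\sigma L_g(g+h)\le\sigma L_{g+h}(g+h)$. The sign does not depend on $L$, $g$ or $h$, so the family is optimizing. Q.E.D.

**Lemma 5** *If $\mathcal L$ is not optimizing, every stable linear scheme has a cycle on some model over $\mathcal L$. For algorithm (3), the period can be taken to be three.*

Proof: Consider the transfer function of (5),

$$w(\zeta)=\frac{\sum_i\nu_i\zeta^{-i}}{\zeta-\sum_i\mu_i\zeta^{-i}} .$$

It is analytic for $|\zeta|\ge1$, vanishes at infinity, and has $w(1)=1$. On the unit circle it is therefore a nonzero series $\sum_{j\ge1}w_j\zeta^{-j}$ with real coefficients. Its complex conjugate there is $w(1/\zeta)$, which has different Fourier coefficients. So the rational function $w(\zeta)-w(1/\zeta)$ is not identically zero, and $w$ is real at only finitely many points of the circle.

Choose an odd prime $n$ such that $w$ is non-real at every $n$th root of unity other than $1$. For (3) we have $w(\zeta)=\alpha/(\zeta-1+\alpha)$, and $n=3$ will do. Let $M$ be the circulant matrix that multiplies the signal $k\mapsto\zeta^k$ by $1/w(\zeta)$ whenever $\zeta^n=1$. It is real and rotating. Checking each Fourier mode shows that, for every signal $v$, the signal $c=M^{-1}v$ satisfies

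$$c_{k+1}=\sum_i(\mu_ic_{k-i}+\nu_iv_{k-i}). \tag{10}$$

By Lemma 4, $\mathcal T_M$ has no certificate. Take the model from Lemma 2, giving each state the rule used in its test. Define $W_k(x)=(v_x)_k$ and $V_k(x)=(M^{-1}v_x)_k$.

Equation (7) says that $Q^{W_k}(x,\cdot)$ is the vector $q_k$ of the test at $x$. Applying $M^{-1}$ to (7) shows that $Q^{V_k}(x,\cdot)$ is its vector $u_k$. Hence (9) reads $W_k=T_{V_k}W_k$, that is, $W_k=\Phi(V_k)$. By (10), the sequence $V_k$ obeys (5). It is periodic and non-constant, and its least period is the prime $n$. Q.E.D.

### 3.3 TRUNCATED EVALUATION

For modified policy iteration we follow the individual sweeps. Put $U_0=V_0$ and

$$U_{t+1}=T_{U_{m\lfloor t/m\rfloor}}U_t, \tag{11}$$

so that $V_k=U_{mk}$. We use signals of period $n=2m$.

For a *phase* $\theta$, call the two times congruent to $\theta$ modulo $m$ the *refresh times*. Let $s_\theta(t)$ be the last refresh time at or before $t$. The times with a common value of $s_\theta$ form a *block*. Our tests consist of a rule $L\in\mathcal L$, any phase $\theta$, any inputs $q(a)\in E$, and the output

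$$v_t=L_{q_{s_\theta(t)}}(q_t). \tag{12}$$

If some rule in $\mathcal L$ has a non-constant policy map $q\mapsto\pi_q$, let $E=\mathbb R^n$. Otherwise, let $E$ consist of the signals $c$ for which $c_t+c_{t+m}$ does not depend on $t$. In the latter case the output also belongs to $E$, because $t$ and $t+m$ always lie in different blocks. In both cases the set of tests is shift-closed by (1).

**Lemma 6** *Let $m\ge2$. If the tests (12) have a certificate, then $\mathcal L$ is optimizing.*

Proof: Let $f$ be a certificate.

*Case 1: some rule has $\pi_g\ne\pi_{g'}$.* Suppose $f$ is nonzero at distinct times $t,t'$ that are not adjacent on the cycle of length $2m$. Choose $\theta$ strictly between them on a shortest arc. Then $\theta+m$ lies strictly inside the other arc. Thus $t$ and $t'$ are in different blocks, and neither is a refresh time.

Use inputs $g$ and $g'$ at the refresh times of their respective blocks. Put $q_t=h/f_t$ and $q_{t'}=-h/f_{t'}$, and set the remaining inputs to zero. The right side of (6) is independent of $h\in\mathbb R^A$. The left side is $(\pi_g-\pi_{g'})\cdot h$ plus a constant, which is unbounded above. This is a contradiction.

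The support of $f$ therefore consists of pairwise adjacent times. Since $n\ge4$ and $f$ has sum zero, the support is $\{t,t+1\}$ for some $t$, and $f_{t+1}=-f_t$. Now take any rule, the phase $t+1$, and inputs $q_t=q_{t+1}=g$ and $q_{t+1-m}=g'$, where $g$ and $g'$ are arbitrary. Inequality (6) becomes

$$f_t\big(L_{g'}(g)-L_g(g)\big)\le0 .$$

So all rules are maximizing if $f_t>0$, and all are minimizing if $f_t<0$.

*Case 2: every rule has a constant policy map.* Here $f_{t+m}=-f_t$. The block sums $F_\theta=\sum_{t=\theta}^{\theta+m-1}f_t$ satisfy $F_\theta-F_{\theta+1}=2f_\theta$, so they are not all zero.

There is a phase for which $F_\theta\ne0$ and $f$ is nonzero at some non-refresh time $t$. If the support of $f$ is a single pair $\{t,t+m\}$, take $\theta=t+1$. Otherwise any phase with $F_\theta\ne0$ works.

Take any rule and set $q_\theta=g$ and $q_{\theta+m}=g'$. Give every other time the input $(g+g')/2$, then add $h$ at time $t$ and subtract it at time $t+m$. These inputs belong to $E$, and $h$ can be chosen so that $f\cdot q(a)=0$ for all $a$. Now (6) says that $F_\theta(b_g-b_{g'})\le0$ for all $g,g'$. Hence each bonus is constant, and every rule satisfies (2) with equality. Q.E.D.

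**Lemma 7** *If $\mathcal L$ is not optimizing and $m\ge2$, then (4) has a cycle of period two on some model over $\mathcal L$.*

Proof: Lemmas 2 and 6 provide tests $(q_x,v_x)$, with phases $\theta_x$, that satisfy (7). In (11), however, every state has phase zero and delays its output by one sweep. We correct for this with extra states.

Let $S$ be the delay operator, $(Sc)_t=c_{t-1}$, and choose integers $j_x$ with $\theta_x+j_x\equiv0\pmod m$. Use the discount factor $\gamma'=\gamma^{1/n}$. Fix one rule in $\mathcal L$, and let $b_0$ be its bonus at $q=0$. A *relay* is a state with this rule, all of whose actions pay $-b_0$ and lead to the same successor. Under (11), its signal is $\gamma'S$ applied to the signal of its successor. Include one absorbing relay, with value zero.

For each pair $x,y\in X$, build a chain of $\ell$ relays leading to $y$, where $0\le\ell<n$ and $\ell\equiv j_x-j_y-1\pmod n$. At state $x$, let action $a$ pay $R(x,a)$ and enter this chain with probability

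$$P(x,a,y)\,\gamma/(\gamma')^{\ell+1}\le P(x,a,y).$$

The remaining probability goes to the absorbing relay.

Assign to each $x\in X$ the signal $S^{j_x+1}v_x$, and to the relays the signals this induces. The head of the chain from $x$ to $y$ then carries $(\gamma')^\ell S^{j_x}v_y$. By (7), the action values at $x$ are $S^{j_x}q_x(a)$. Delaying the test at $x$ by $j_x$ gives it phase zero, so (12) shows that (11) holds at $x$.

We have found a non-constant solution of (11) with period $2m$, so $V_2=V_0$. If also $V_1=V_0$, then $V_0$ would be the unique fixed point of $(T_{V_0})^m$, hence of $T_{V_0}$, and $U_t$ would be constant. Thus $V_1\ne V_0$. Q.E.D.

### 3.4 BOUNDED REWARDS AND THE END OF THE PROOF

A rule need not be invariant under rescaling, so we cannot bound the rewards by dividing them by a constant. We encode them in the transition probabilities instead.

**Lemma 8** *If (4) or (5) has a cycle on a model over $\mathcal L$, it has a cycle of the same period on a model over $\mathcal L$ with rewards in $\{0,\tfrac12,1\}$.*

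Proof: Fix a rule in $\mathcal L$ with bonus $b_0$ at $q=0$. Let $\gamma'\in(\gamma,1)$ be the new discount factor, and put $\kappa=(\frac12+b_0)/(1-\gamma')$. Add two absorbing states that use this rule and pay $0$ and $1$. Their values are $\kappa\mp1/(2(1-\gamma'))$.

At each old state, let every action pay $\frac12$, multiply its transition probabilities by $\gamma/\gamma'$, and divide the remaining probability between the new states. Choose the division so that the conditional mean of their values is $\kappa+\xi(x,a)/(1-\gamma')$, where

$$\xi(x,a)=\frac{(1-\gamma')\,(R(x,a)+b_0)}{\gamma'-\gamma}.$$

This is possible when $\gamma'$ is close enough to $1$, since then $|\xi|\le\frac12$.

For an old value function $V$, let $\tilde V$ equal $V+\kappa$ at the old states and take the values above at the new ones. At an old state, the new action value is

$$\tfrac12+\gamma\sum_yP(x,a,y)V(y)+\gamma'\kappa+R(x,a)+b_0=Q^V(x,a)+\kappa .$$

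By (1), the new evaluation operators satisfy $T_{\tilde V}\tilde U=\widetilde{T_VU}$. The map $V\mapsto\tilde V$ is affine and injective, so it carries cycles of (4) or (5) to cycles of the same period. Q.E.D.

**Proof of Theorems 1 and 2:** Theorem 2 follows from Lemmas 5 and 8. In Theorem 1, statement 1 clearly implies statement 2. Lemmas 5, 7 and 8 show that statement 2 implies statement 3. Lemma 1 gives the remaining implication and the rate. Q.E.D.

If rewards are unrestricted, the cycles in Theorem 1 can be made to start at the zero function. Replace $R(x,a)$ by $Q^{V_0}(x,a)-V_0(x)$, as in potential-based shaping [13]. By (1), this translates the whole orbit by $-V_0$.

To see that period two would not suffice for policy iteration, take $\alpha=1$ and the non-optimizing family consisting of greedy maximization and greedy minimization on two actions. Suppose $\Phi(V)=V'$ and $\Phi(V')=V$. With $q=Q^V(x,\cdot)$ and $q'=Q^{V'}(x,\cdot)$,

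$$V'(x)-V(x)=L^x_q(q')-L^x_{q'}(q).$$

For either rule, this number lies between $\pi_q\cdot(q'-q)$ and $\pi_{q'}\cdot(q'-q)$. Hence $\|V'-V\|\le\gamma\|V'-V\|$, and $V'=V$.

## 4 APPLICATIONS

Call a rule *convergent* if the family consisting of that rule alone satisfies statement 1 of Theorem 1. By the theorem, this does not depend on which of its algorithms is used.

### 4.1 MYOPIC POLICIES AND EXPLORATION-SENSITIVE MODELS

The myopic policies of [19] carry no bonus. Among the generalized MDPs listed there are the exploration-sensitive models, in which $\bigotimes q=\max_{\pi\in P_0}\pi\cdot q$. Together with their minimizing counterparts, they account for every convergent rule without a bonus.

**Corollary 1** *A rule with $b\equiv0$ is convergent if and only if there is a set $P_0$ of distributions such that either $\pi_q$ always maximizes $\pi\cdot q$ over $P_0$, or it always minimizes it. If such a convergent rule has a policy map that is continuous at $q=0$, that map is constant.*

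Proof: For the first claim, apply Theorem 1 with $P_0=\{\pi_q:q\in\mathbb R^A\}$. For the second, suppose the rule is maximizing. Then $\pi_{\epsilon q}\cdot q\ge\pi_{q'}\cdot q$ for all $\epsilon>0$. Letting $\epsilon\to0$ gives $(\pi_0-\pi_{q'})\cdot q\ge0$ for every $q$, so $\pi_{q'}=\pi_0$. The minimizing case is the same. Q.E.D.

Thus no continuous, non-constant, advantage-based policy map is convergent without a bonus. This includes Boltzmann exploration at every finite positive temperature, even when rewards lie in $[0,1]$.

The corollary also shows that the summary operator of a convergent rule without a bonus is positively homogeneous. The mellowmax operator of Asadi and Littman [1] is a non-expansion but, with two or more actions, is not homogeneous. It is therefore safe for value iteration, while every advantage-based choice of myopic policies for it makes policy iteration cycle on some model.

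### 4.2 THE POLICY DETERMINES THE BONUS

A map $\pi$ is *cyclically monotone* if $\sum_i\pi_{q_i}\cdot(q_{i+1}-q_i)\le0$ for every finite cyclic sequence of points. Rockafellar [18] proved that this holds exactly when $\pi$ is a selection of subgradients of a convex function.

**Corollary 2** *An advantage-based policy map $\pi$ can be completed to a convergent rule if and only if $\pi$ or $-\pi$ is cyclically monotone. In that case the bonus is unique up to the choice of the constant $b_0$:*

$$b_q=b_0+\int_0^1\pi_{tq}\cdot q\,dt-\pi_q\cdot q .$$

Proof: For a maximizing rule, $\bigotimes=\sup_qL_q$ is convex and has subgradient $\pi_q$ at $q$. This gives cyclic monotonicity, and integration along the segment from $0$ to $q$ gives the formula.

Conversely, let $\pi$ select subgradients of a convex function $G$. Since $\pi_q\cdot\mathbf 1=1$, we have $G(q+c\mathbf 1)=G(q)+c$. Then $b_q=G(q)-\pi_q\cdot q$ defines a rule satisfying (1) and (2). Minimizing rules correspond in the same way to concave functions. Q.E.D.

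For the Boltzmann policy at temperature $\tau$, one convergent completion adds $\tau$ times the entropy of the policy. By the corollary, it is the only one up to a constant. Any other coefficient on the entropy, however close to $\tau$, produces a cycle on some model when there are at least two actions.

### 4.3 MARKOV GAMES AND RANK-BASED OPERATORS

We can also start from the Bellman equations and ask whether any rule solves them. Say that $\bigotimes$ *commutes with constants* if $\bigotimes(q+c\mathbf 1)=\bigotimes q+c$.

**Corollary 3** *A function $\bigotimes:\mathbb R^A\to\mathbb R$ is the summary operator of a convergent rule if and only if it is monotone, commutes with constants, and is convex or concave.*

Proof: A pointwise maximum or minimum of the maps $L_q$ has these properties. Conversely, the subgradients of a monotone convex function that commutes with constants are probability vectors. Choose one on each line $q+\mathbb R\mathbf 1$ and use the corresponding supporting affine function as $L_q$. For a concave function, use supergradients. Q.E.D.

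When both players have at least two actions, the value of a matrix game is neither convex nor concave. It reduces to a maximum on matrices that depend only on the row, and to a minimum on those that depend only on the column. The entropy-regularized value is neither for the same reason, with soft maxima and minima in their place. By Theorems 1 and 2, no advantage-based choice of strategies and bonuses for these operators makes (3), (5), or (4) with $m\ge2$ converge on all games.

The analysis of sampled maximization in [19] leads to the operators $\sum_i\rho(i)\,\mathrm{ord}^iq$, where $\mathrm{ord}^iq$ is the $i$th largest entry of $q$ and $\rho$ is a distribution. When an increasing entry moves from rank $i+1$ to rank $i$, the slope changes by $\rho(i)-\rho(i+1)$. So convexity or concavity requires $\rho$ to be monotone. Conversely, for monotone $\rho$ the operator is a maximum or minimum over the permutations of the weights. These operators therefore have a convergent rule exactly when $\rho$ is monotone. The median of three or more values has none.

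### 4.4 ATTRACTING CYCLES FOR NEWTON'S METHOD

Theorems 1 and 2 do not assert that their cycles attract nearby orbits. We can prove this for two important classes of *Newton rules*, meaning rules for which $L_q$ is the tangent map of $\bigotimes$ wherever $\bigotimes$ is differentiable. For these, (3) is damped Newton iteration on the Bellman equations [15, 16].

**Theorem 3** *Let $\bigotimes$ be monotone, commute with constants, and be neither convex nor concave. Suppose that it is twice continuously differentiable, or piecewise affine with finitely many pieces. Then, for every Newton rule for $\bigotimes$ and every $\alpha\in(0,1]$, algorithm (3) has an attracting cycle of period three on some model. An attracting cycle persists under small changes of $R$, $P$ and $\gamma$.*

Proof: See Appendix B. Q.E.D.

## 5 CONCLUSIONS

### 5.1 RELATED WORK

The convergence of policy iteration is due to Howard [10]. Puterman and Brumelle [16] analyzed it as Newton's method for a convex operator. Puterman and Shin [17] studied modified policy iteration, and Canbolat and Rothblum [4] treated arbitrary starting points. Geist, Scherrer and Pietquin [7] extended the theory to regularized maximization, which includes soft policy iteration [8]. Lemma 1 belongs to this line of work. Our contribution is its converse.

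The earlier negative results known to us concern particular algorithms. Van der Wal [20] showed that the method of Pollatschek and Avi-Itzhak [15] can fail in Markov games, and Condon [5] gave counterexamples for alternating games. Badger, Huang and Petrik [2] refuted the claimed convergence of the line-search variant of Filar and Tolwinski [6]. Difficulties with the Boltzmann operator were identified by Littman [12] and by Asadi and Littman [1]. We know of no earlier characterization that ranges over all advantage-based rules.

Several positive results avoid our hypotheses. Perkins and Precup [14] obtain convergence for sufficiently smooth exploratory policy maps, with a permitted Lipschitz constant that depends on the MDP. Corollary 1 shows that, for non-constant advantage-based maps, some such dependence is unavoidable even without function approximation. Hoffman and Karp [9] use nonlinear evaluation, and Winnicki and Srikant [21] use lookahead.

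The norm calculation in Lemma 2 is the one familiar from Blackwell's approachability theorem [3]. Here it is used to construct a model.

### 5.2 FUTURE WORK

We do not know whether Theorem 1 holds without assumption (1). The proof gives no explicit bound on the number of states or on the discount factor at which a given rule first fails. Outside the cases of Theorem 3, it leaves the stability of the cycles open.

The theorems do not cover step sizes that vary with time or with the model, or TD($\lambda$) evaluation with $0<\lambda<1$. Nor do they cover rules with arbitrary internal memory. Lemma 2 makes no assumption about how a test produces its output, so it may be a useful starting point for such rules.

### 5.3 CONCLUSION

Value iteration works for every non-expansive summary operator. Policy iteration requires more, and the extra requirement appears as soon as a policy is used for a second evaluation sweep. Among advantage-based, state-by-state rules with linear evaluation, convergence on all finite discounted models is equivalent to the policy-improvement property or its mirror image. For this class of rules, that confirms the suggestion of Szepesvári and Littman and shows that regularized MDPs are the full domain of policy iteration.

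## A PROOF OF THE ONE-DIMENSIONAL LEMMA

We first isolate a fact that is used in both appendices. Call a function *tame* if it is smooth and each of its derivatives of order at least one is bounded. Convolving a Lipschitz function with a smooth, compactly supported probability density gives a tame function.

**Lemma 9** *Let $\mathcal F[\psi]$ be a finite linear combination of values of $\psi$, $\psi'$ and $\psi''$ at fixed points. Suppose that $\mathcal F$ vanishes on affine functions but not on all polynomials. Then there is a sign $\sigma$, depending only on $\mathcal F$, such that $\sigma\varphi$ is convex for every tame $\varphi$ satisfying*

$$\mathcal F[\,s\mapsto\varphi(t+\epsilon s)\,]\le0\quad\text{for all }t\in\mathbb R,\ \epsilon>0 .$$

Proof: Let $r\ge2$ be the least degree for which $c=\mathcal F[s^r]\ne0$. By Taylor's theorem, the left side is $c\,\varphi^{(r)}(t)\epsilon^r/r!+o(\epsilon^r)$. Thus $c\,\varphi^{(r)}\le0$ everywhere.

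If $r=2$, take $\sigma=-\operatorname{sign}c$. If $r\ge3$, then $\varphi^{(r-2)}$ is bounded and convex or concave on $\mathbb R$, hence constant. So $\varphi$ is a polynomial with bounded derivative. It is affine, and either sign works. Q.E.D.

**Proof of Lemma 3:** Let $H=\{y:f\cdot My=0\}$. This hyperplane contains $\mathbf 1$, and $d(\mathbf 1)=0$. On the signals of sum zero, $M^{\mathsf T}$ has the same eigenvalues as $M$, so $M^{\mathsf T}f$ is not a multiple of $f$. We can therefore fix $z\in H$ with $f\cdot z\ne0$. Define

$$\mathcal F[\psi]=\sum_kf_k\big(\psi(z_k)+\psi'(z_k)\,d_k(z)\big). \tag{13}$$

This vanishes on constants, and on $\psi(s)=s$ it equals $f\cdot Mz=0$. On a polynomial with $\psi(z_k)=z_k$ and $\psi'(z_k)=0$ for all $k$, it equals $f\cdot z\ne0$. Let $\sigma$ be the sign that Lemma 9 assigns to $\mathcal F$. The rest of the proof has four steps.

*Step 1: $\varphi$ is Lipschitz.* Choose $j$ with $f_j\ne0$. In (8), let $y_j=t'$ and let all other coordinates equal $t$. Since $p$ is bounded, we get $f_j(\varphi(t')-\varphi(t))\le C'|t'-t|$ for a constant $C'$. Exchanging $t$ and $t'$ gives the opposite bound.

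*Step 2: limiting slopes may be used.* Call a number $\beta$ *admissible at* $t$ if $(t,\beta)$ lies in the closure of the graph of $p$. The coordinates of $y$ can be perturbed independently, and everything in (8) other than $p$ is continuous. So (8) remains true if each $p(y_k)$ is replaced by any number admissible at $y_k$, with a separate choice for each $k$.

In particular, (8) holds with $p$ replaced by $p^*$, where $p^*(t)$ is the largest number admissible at $t$. The function $p^*$ is bounded and upper semicontinuous, hence measurable.

*Step 3: $\sigma\varphi$ is convex, and $p^*=\varphi'$ almost everywhere.* Replacing $y$ by $y+c\mathbf 1$ changes neither $d(y)$ nor $f\cdot My$. Averaging over $c$ shows that (8) holds for the convolutions $\tilde\varphi$ and $\tilde p$ of $\varphi$ and $p^*$ with any smooth, compactly supported probability density.

Take $y=t\mathbf 1+\epsilon z$. The right side of (8) is zero. Since $f\cdot d(z)=-f\cdot z$, the left side is

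$$\epsilon\,\big(\tilde\varphi'(t)-\tilde p(t)\big)\,f\cdot z+O(\epsilon^2).$$

Both signs of $\epsilon$ are allowed, so $\tilde p=\tilde\varphi'$. The same inequality now reads $\mathcal F[s\mapsto\tilde\varphi(t+\epsilon s)]\le0$, and Lemma 9 shows that $\sigma\tilde\varphi$ is convex. Letting the density concentrate at zero proves both claims.

It follows that $\varphi$ has one-sided derivatives $\varphi'_-$ and $\varphi'_+$ everywhere. Each is a one-sided limit of values $\varphi'(t_i)=p^*(t_i)$, so each is admissible.

*Step 4: $p(t)$ lies between $\varphi'_-(t)$ and $\varphi'_+(t)$ for every $t$.* At most one of the linear forms $d_k$ vanishes identically on $H$. If two did, the corresponding rows of $M-I$ would be linearly dependent. But the only left null vectors of $M-I$ are the multiples of $\mathbf 1$, and $n\ge3$.

Choose $y\in H$ at which all the other forms $d_k$ are nonzero. The support $J$ of $f$ has at least two elements, so we can pick distinct indices in $J$ at which $y$ attains its minimum and its maximum over $J$. At one of them, say $j$, we have $d_j(y)\ne0$. After negating $y$ if necessary and subtracting a constant, we have

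$$y\in H,\qquad y_j=0,\qquad y_k\ge0\ \text{ for }k\in J,\qquad c:=f_jd_j(y)\ne0 .$$

Apply Step 2 at $t\mathbf 1+\epsilon y$ with $\epsilon>0$. Use the slope $p(t)$ at index $j$ and right derivatives at all other indices. For $k\in J\setminus\{j\}$, the term multiplying $f_k$ is

$$\varphi(t)+\epsilon\,\varphi'_+(t)\,(My)_k+o(\epsilon).$$

For $k=j$ it is the same expression plus $\epsilon\,(p(t)-\varphi'_+(t))\,d_j(y)$. Summing, dividing by $\epsilon$ and letting $\epsilon\to0$ gives

$$c\,\big(p(t)-\varphi'_+(t)\big)\le0 .$$

The same argument at $t\mathbf 1-\epsilon y$, with left derivatives, gives $c\,(p(t)-\varphi'_-(t))\ge0$. So $p(t)$ lies between the one-sided derivatives, and $\sigma p(t)$ is a subgradient of $\sigma\varphi$. Q.E.D.

## B CONSTRUCTION OF ATTRACTING CYCLES

We prove Theorem 3. Let $n=3$, and let $M$ be the matrix associated with (3) in Lemma 5. It suffices to find a cycle near which the iteration is continuously differentiable, and at which the derivative of the three-step map has all eigenvalues equal to $(1-\alpha)^3$. Such a cycle is attracting. It persists under small changes of the model by the implicit function theorem.

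### B.1 PIECEWISE-AFFINE OPERATORS

Let $G$ be the set of points near which $\bigotimes$ is affine. It is open, dense and invariant under adding constants. At each $q\notin G$, temporarily redefine $L_q$ to be a piece that is the tangent map at points of $G$ arbitrarily close to $q$, making one choice for each line $q+\mathbb R\mathbf 1$. The resulting rule has summary operator $\bigotimes$, so it is not optimizing.

By Lemma 4, each nonzero $f\in E_0$ violates (6) for some test (9). Move each $u_k$ slightly to a point of $G$ with the same affine piece. The inputs and output change continuously, so the violation remains. Thus the tests with all $u_k\in G$ form a shift-closed set with no certificate. They are also tests for the original rule.

Apply the construction of Lemma 5 to these tests. Near each point of the resulting cycle, $\Phi$ is constant. The three-step map therefore has derivative $(1-\alpha)^3I$.

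### B.2 SMOOTH OPERATORS

Here we average several tests so that their first-order responses to a perturbation cancel.

Fix a nonzero $f\in E_0$, and choose $z$ and $\mathcal F$ as in (13). Let $c_1,\dots,c_l$ be the distinct values of the coordinates of $z$. To each restriction $\varphi(t)=\bigotimes(g+th)$ associate the vector

$$\big(\mathcal F[\varphi],\varphi''(c_1),\dots,\varphi''(c_l)\big)\in\mathbb R^{l+1}.$$

We claim that these vectors generate all of $\mathbb R^{l+1}$ as a convex cone. Otherwise they lie in a closed half-space through the origin. Then some nontrivial combination

$$\mathcal F'[\psi]=\beta_0\mathcal F[\psi]+\sum_i\beta_i\psi''(c_i)$$

is nonpositive on every restriction. This functional vanishes on affine functions and, by Hermite interpolation, not on all polynomials. The function $s\mapsto\varphi(t+\epsilon s)$ is again a restriction, so Lemma 9 applies to the convolutions of each $\varphi$. It makes $\sigma\bigotimes$ convex on every line, with one sign $\sigma$. This contradicts the hypothesis and proves the claim.

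We can therefore find finitely many restrictions $\varphi_i(t)=\bigotimes(g_i+th_i)$ and probabilities $\lambda_i$ such that

$$\sum_i\lambda_i\mathcal F[\varphi_i]>0,\qquad\sum_i\lambda_i\varphi_i''(z_k)=0\quad\text{for all }k. \tag{14}$$

Choose $\Lambda>\max_i\|h_i\|$. Form a test with the two inputs $\pm\Lambda Mz$ and the output

$$v_k=\sum_i\lambda_i\big(\varphi_i(z_k)+\varphi_i'(z_k)\,d_k(z)\big).$$

Both inputs are orthogonal to $f$, and $f\cdot v>0$. Hence the set of all shifts of these tests, as $f$ varies, has no certificate. Lemma 2 gives a finite set $X$, rewards $R(x,\pm)$, transitions $P(x,\pm,\cdot)$ and a discount factor. Each $x$ comes with its own $z,\Lambda,\lambda_i,g_i,h_i$ and its own shift $c_x\in\mathbb R^3$.

Split $x$ into states $(x,i)$ with action set $A$. For action $a$ at $(x,i)$, mix the rewards and transitions of the two inputs at $x$ with weights $(1\pm h_i(a)/\Lambda)/2$, and add $g_i(a)$ to the reward. Distribute each transition to $x'$ among the states $(x',i')$ according to the probabilities $\lambda_{i'}$ of $x'$.

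Give $(x,i)$ the output of the test (9) whose inputs are

$$g_i(a)\mathbf 1+h_i(a)Mz+c_x .$$

The $\lambda$-average of these outputs is $v_x$. By (7), the displayed inputs are exactly the action values that the outputs produce. As in Lemma 5, we obtain a cycle $V_0,V_1,V_2$.

It remains to compute the derivatives $J_k=D\Phi(V_k)$. For the Newton rule, the derivative of $L_u(q)$ with respect to $u$, in a direction $e$, is $(q-u)^{\mathsf T}\nabla^2\bigotimes(u)\,e$. The Hessian annihilates constant vectors. At state $(x,i)$ and time $k$, up to constant vectors,

$$u=g_i+z_kh_i,\qquad q-u=d_k(z)h_i .$$

A perturbation of $V_k$ changes $u$ by $\delta_xh_i$ plus a constant vector, where $\delta_x$ does not depend on $i$. The resulting first-order change in the evaluation equation is

$$\xi(x,i)=\varphi_i''(z_k)\,d_k(z)\,\delta_x .$$

By (14), $\xi$ has $\lambda$-average zero within each group of states. So it has mean zero under every transition distribution of the model. This has two consequences. First, the first-order change in $\Phi(V_k)$ is $\xi$ itself. Second, perturbing a value function by $\xi$ changes no action value. Hence $J_{k'}J_k=0$ for all $k$ and $k'$.

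The derivative of the three-step map is therefore

$$(1-\alpha)^3I+\alpha(1-\alpha)^2(J_0+J_1+J_2).$$

The second term has square zero, so all eigenvalues equal $(1-\alpha)^3$. Q.E.D.
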